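# Accuracy without Identification: Quadratic Convergence to the John Ellipsoid of Every Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu, Jiang, Gao and Han showed that the John ellipsoid of a symmetric, nondegenerate polytope can be refined in $O(\log\log(1/\varepsilon))$ Newton steps once its contact set is known. They asked whether degeneracy can be allowed, and whether the contact set can be found at a cost free of condition numbers.

We show that the contact set is not needed. We give an iteration, built from convex quadratic programs, that converges quadratically from any inscribed ellipsoid whose volume is within an absolute constant factor $e^{-\eta_0}$ of the maximum. The constants are the same for every polytope in every dimension, symmetric or not, degenerate or not. For input of bit length $L$, this gives an exact algorithm with $\mathrm{poly}(L)$ arithmetic operations, after which accuracy $\varepsilon$ costs $O(d^6\log\log(1/\varepsilon))$ more.

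Identification itself is hard. Deciding whether a constraint touches the John ellipsoid is polynomial-time equivalent to PosSLP, even for symmetric nondegenerate polytopes. In the real-number model it has no strongly polynomial algorithm.

## 1 Introduction

Let $P=\{x\in\mathbb R^d: a_i^\top x\le b_i,\ i\in[n]\}$ be bounded, with nonempty interior and nonzero rows $a_i$. Its *John ellipsoid* $E^\star$ is the ellipsoid of largest volume inside it. The *contact set* $S^\star$ consists of the constraints whose hyperplanes touch $E^\star$. Computing $E^\star$ is the standard way to round a polytope, and for $P=-P$ it is equivalent to D-optimal design. We study how the cost of this computation depends on the accuracy.

**The identification bottleneck.** Interior-point methods need a number of steps proportional to $\log(1/\varepsilon)$ [KT93, Ans02]. Li et al. [LYJGH26] obtained $\log\log(1/\varepsilon)$ by first identifying $S^\star$ and then running Newton's method on the corresponding face. Their bound is $C(A)+O(d^2\log\log(1/\varepsilon))$ leverage-score queries. It requires symmetry, strict complementarity and independent contact tensors, and the identification cost $C(A)$ is unbounded in terms of $n$ and $d$.

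Their Open Problem 7.1 asks for condition-free identification, as a route to a uniform doubly logarithmic algorithm. Their Open Problem 7.2 asks whether the rate survives degeneracy.

**Our answer: skip identification.** We study both questions in terms of arithmetic operations. Identification turns out to be a hard problem in its own right, and the doubly logarithmic rate can be had without it. In suitable coordinates, the condition that an ellipsoid lies in $P$ is a system of linear inequalities. Newton's method can run over that whole polyhedron and never decide which inequalities are tight.

### 1.1 Our results

**Theorem 1.1 (A universal basin; informal, see Theorem 4.1).** *There is an absolute constant $\eta_0>0$ such that the following holds for every polytope. Started from any inscribed ellipsoid of volume at least $e^{-\eta_0}\operatorname{vol}E^\star$, Algorithm 1 has error at most $2^{-2^k}$ after $k$ iterations. An iteration solves two convex quadratic programs and one linear feasibility problem.*

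**Corollary 1.2 (Condition-free accuracy; see Corollary 4.4).** *Computing $E^\star$ to accuracy $\varepsilon$ reduces to $O(d+\log\log(1/\varepsilon))$ convex quadratic programs and $\mathrm{poly}(n,d)\log\log(1/\varepsilon)$ further operations.*

A strongly polynomial algorithm for convex quadratic programming has been announced in a preprint of OpenAI; see the account in [Eld26, §3.1]. Granting it, Corollary 1.2 gives a uniform algorithm with $\mathrm{poly}(n,d)\log\log(1/\varepsilon)$ operations. We have not checked that preprint, and none of our theorems uses it. For rational input we solve the quadratic programs directly.

**Theorem 1.3 (Exact computation; informal, see Theorem 5.3).** *For every polytope of bit length $L$, the contact set can be found with $\mathrm{poly}(L)$ arithmetic operations. Accuracy $\varepsilon$ costs $\mathrm{poly}(L)+O(d^6\log\log(1/\varepsilon))$ operations in total.*

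The dependence on $\varepsilon$ is optimal (Remark 6.6). Our last result explains why identification is measured in arithmetic operations, and why its cost involves $L$.

**Theorem 1.4 (The identification barrier; informal, see Theorems 6.2 and 6.5).** *Deciding whether $i\in S^\star$ is polynomial-time equivalent to PosSLP, even for symmetric nondegenerate polytopes. In the real-number model the problem has no strongly polynomial algorithm. Under the Shub–Smale $\tau$-conjecture, every operation bound that depends only on the dimensions is exponential, even on nondegenerate instances.*

| Method | Polytopes | Cost |
|---|---|---|
| [Ans02] | all, aspect ratio $R$ | $O(n^{3.5}\log(nR/\varepsilon))$ operations |
| [CCLY19] | symmetric | $O(\varepsilon^{-1}\log(n/d))$ queries |
| [LYJGH26] | symmetric, nondegenerate | $C(A)+O(d^2\log\log(1/\varepsilon))$ queries |
| **Theorem 5.3** | all, bit length $L$ | $\mathrm{poly}(L)+O(d^6\log\log(1/\varepsilon))$ operations |
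| **Corollary 4.4** | all | $O(d+\log\log(1/\varepsilon))$ quadratic programs |

*Table 1. The first row measures accuracy by volume and the next two by leverage scores. Our algorithms meet both criteria.*

### 1.2 Technical overview

**The geometry (Section 3).** Describe an ellipsoid by its center $c$ and its shape matrix $Q$. The containment constraints are linear in $(Q-cc^\top,c)$. In these coordinates the objective is no longer convex: it curves the wrong way in $c$. A John decomposition repairs this. Adding the squared slacks, weighted by the decomposition, gives a Hessian between $\frac16I$ and $24I$.

**The Newton phase (Section 4).** The true weights are unknown and need not be unique. The multipliers of one projected gradient step can replace them. At distance $\rho$ from the optimum, these multipliers are nearly isotropic, and their weighted slack *at the optimum* is $O(\rho^2)$. The added term therefore convexifies the model while moving its minimizer by only $O(\rho^2)$. We never compare the multipliers with optimal ones, which is where a condition number would enter.

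**Exact computation (Section 5).** The iterates soon have exponentially many digits, but the polyhedron stays fixed. A proximity argument solves each quadratic program at a cost that depends only on the polyhedron. Polynomially many iterations then pass the algebraic separation bound.

**The barrier (Section 6).** The determinant of a $3\times3$ correlation matrix contains the product of its three off-diagonal entries. We use this term as a multiplication gate. A second family has a contact threshold with exponentially many algebraic conjugates.

### 1.3 Related work

**John ellipsoids.** Exact algorithms through LP-type problems have bounds superpolynomial in $d$ [MSW96]. For general polytopes, Sun [Sun26] proves an instance-dependent linear rate for the polarity process of [KT93]. The Cauchy–Schwarz estimate in our Lemma 3.4 is close to his Lemma 7. The linearity of tangency in the dual quadric is classical projective geometry.

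**Degenerate Newton methods.** Newton's method over a convex set, for strongly convex objectives, goes back to [LP66]. Convexifying by squared constraints is the augmented Lagrangian idea [Hes69]. Stabilized sequential quadratic programming converges quadratically under degeneracy [Wri98, Hag99], in a neighborhood that depends on the instance. The new feature of Theorem 1.1 is that nothing depends on the instance.

**Exact arithmetic.** Proposition 5.1 follows Tardos [Tar86]. Granot and Skorin-Kapov [GS90] extended her method to quadratic programs, with a cost that depends on the bit length of the Hessian. We need to remove that dependence. Combining Newton's method with separation bounds is an idea from [Tiw92, ABKM09, ESY12].

**Hardness.** Semidefinite feasibility is PosSLP-hard [TV08], and [BJ24] gives conditional evidence that PosSLP is intractable. Simulating arithmetic on very small numbers through Taylor coefficients appears in [MS21]. Passing from a decision algorithm to a polynomial with many integer roots follows [SS95].

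## 2 Preliminaries

**Notation.** $\mathbb S^d$ denotes the symmetric matrices and $|\cdot|$ the Euclidean norm. For $Q\succ0$, let $E(Q,c)=\{c+Q^{1/2}x:|x|\le1\}$. The dilate $\lambda E$ is taken about the center of $E$. For $0<\varepsilon\le1/4$, we call $E$ an *$\varepsilon$-approximation* if $E\subseteq E^\star\subseteq(1+\varepsilon)E$. When $0$ is interior to $P$, we scale the rows so that $b_i=1$.

**The cost model.** An algorithm performs ordinary bit operations and also has number registers. On registers it applies $+,-,\times,\div$ and comparisons at unit cost, starting from the input and the constants $0,1$. There is no floor or square root. A number bounded by $2^k$ can be rounded to $k$ binary places in $O(k)$ operations by bisection.

### 2.1 Optimality conditions

**Theorem 2.1 (John's conditions [Joh48, Bal92]).** *Let all $b_i=1$. An inscribed ellipsoid $E(Q,c)$ equals $E^\star$ if and only if some $w\ge0$, supported on the constraints it touches, satisfies*
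$$\sum_iw_ia_ia_i^\top=Q^{-1},\qquad \sum_iw_ia_i=Q^{-1}c .$$

We call such a $w$ a *John decomposition*. For a symmetric polytope $\{x:|a_i^\top x|\le1\}$ we have $c=0$, and the conditions become
$$a_i^\top Qa_i\le1,\qquad Q^{-1}=\sum_iw_ia_ia_i^\top,\qquad w\ge0,\qquad w_i(1-a_i^\top Qa_i)=0. \tag{2.1}$$
As in [LYJGH26], a symmetric instance is *nondegenerate* if the tensors $a_ia_i^\top$, $i\in S^\star$, are linearly independent and all have positive weight. A *$(1+\varepsilon)$-John design* is a probability vector $p$ with $a_i^\top(\sum_jp_ja_ja_j^\top)^{-1}a_i\le(1+\varepsilon)d$ for all $i$.

### 2.2 External results

**(E1)** Given a rational polytope and $\eta>0$, one can find rational $B,c$ such that $E(BB^\top,c)$ is inscribed and has volume at least $e^{-\eta}\operatorname{vol}E^\star$. The time is polynomial in the bit length and $\log(1/\eta)$ [GLS88, KT93].

**(E2)** Rational linear and convex quadratic programs can be solved exactly in polynomial time [GLS88, KTK80].

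**(E3)** A feasible rational system $Bw=r$, $w\ge0$ can be solved with a number of operations polynomial in the bit length of $B$ alone [Tar86].

**(E4)** Let the integer matrix $B$ have $N$ columns and subdeterminants bounded by $\Delta$. If $\{y:By\le\beta\}$ is nonempty, every $y$ lies within $\ell_\infty$-distance $N\Delta\max_i(B_iy-\beta_i)_+$ of it [Sch86, Thm. 10.5].

**(E5)** Let a compact connected set be defined by at most $k$ equations and weak inequalities in at most $k$ variables. Suppose these polynomials, and one more polynomial $g$, have degree at most $4$ and $k$-bit integer coefficients. Then the minimum of $g$ on the set is either $0$ or at least $2^{-2^{O(k)}}$ in absolute value [JPT13, Thm. 1].

**(E6)** PosSLP asks whether a straight-line program over $+,-,\times$, started from $1$, outputs a positive integer. Every problem on binary inputs that is decidable with polynomially many operations lies in $\mathsf P^{\mathrm{PosSLP}}$ [ABKM09].

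**(E7)** An irreducible plane curve of degree $D$ over $\mathbb Q$ has $O(D^4H^{2/D})$ rational points of height at most $H$, with an absolute constant [CCDN20, Thm. 2].

## 3 The geometry of inscribed ellipsoids

Fix an inscribed ellipsoid $E_0$ and choose coordinates in which it is the unit ball. Then $P=\{x:a_i^\top x\le1\}$ with $|a_i|\le1$.

### 3.1 Containment is linear

We work in $\mathbb S^d\times\mathbb R^d$, with norm $\|(Z,h)\|^2=\|Z\|_F^2+|h|^2$. For $z=(Y,c)$ put
$$Q(z)=Y+cc^\top,\qquad E(z)=E(Q(z),c),\qquad f(z)=-\log\det Q(z),$$
$$g_i=(a_ia_i^\top,2a_i),\qquad s_i(z)=1-\langle g_i,z\rangle,\qquad \mathcal P=\{z:s_i(z)\ge0\ \text{for all }i\}.$$
Note that $\|g_i\|\le\sqrt5$. The point $z^\circ=(I,0)$ represents $E_0$. Let $z^\star$ represent $E^\star$.

**Proposition 3.1.** *Suppose $Q(z)\succ0$ and $c\in P$. Then $E(z)\subseteq P$ if and only if $z\in\mathcal P$, and in that case $E(z)$ touches constraint $i$ if and only if $s_i(z)=0$. Moreover,*
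$$\langle\nabla f(z^\star),y-z^\star\rangle\ge0\qquad\text{for all }y\in\mathcal P. \tag{3.1}$$

*Proof.* The maximum of $a_i^\top x$ over $E(z)$ is $a_i^\top c+(a_i^\top Qa_i)^{1/2}$, and $(1-a_i^\top c)^2-a_i^\top Qa_i=s_i(z)$. This proves the first claim. Its hypotheses hold near $z^\star$, so $z^\star$ is a local minimizer of $f$ on the convex set $\mathcal P$. This gives (3.1). ∎

The next two estimates are proved in Appendix A. Throughout, $\rho_0=1/2000$.

**Lemma 3.2 (Derivatives).** *We have $\nabla f(z)=-(Q^{-1},2Q^{-1}c)$, and the Hessian form at $z^\circ$ is $\|Z\|_F^2-2|h|^2$. On the ball $\|z-z^\circ\|\le1/10$, the gradient is $3$-Lipschitz and the Hessian is $12$-Lipschitz.*

**Lemma 3.3 (Volume controls distance).** *There is an absolute constant $\eta_0\in(0,1)$ such that $\operatorname{vol}E_0\ge e^{-\eta_0}\operatorname{vol}E^\star$ implies $\|z^\star-z^\circ\|\le\rho_0$.*

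### 3.2 Isotropic weights restore convexity

**Lemma 3.4 (Convexification).** *Let $\|z-z^\circ\|\le2\rho_0$. Let $w\ge0$ be such that $M=\sum_iw_ia_ia_i^\top$ satisfies $\|M-I\|_{\rm op}\le7\rho_0$. Then*
$$\tfrac16I\ \preceq\ \nabla^2f(z)+4\sum_iw_i\,g_i\otimes g_i\ \preceq\ 24I .$$

*Proof.* Fix $v=(Z,h)$ and write $\langle g_i,v\rangle=p_i+q_i$, where $p_i=a_i^\top Za_i$ and $q_i=2a_i^\top h$. Since $|a_i|\le1$,
$$\sum_iw_ip_i^2\le\sum_iw_i|Za_i|^2\le(1+7\rho_0)\|Z\|_F^2,\qquad \sum_iw_iq_i^2=4h^\top Mh .$$
For all reals, $(p+q)^2\ge q^2/6-p^2/5$. By Lemma 3.2, the quadratic form at $v$ is therefore at least
$$\|Z\|_F^2-2|h|^2-24\rho_0\|v\|^2+\tfrac83(1-7\rho_0)|h|^2-\tfrac45(1+7\rho_0)\|Z\|_F^2 .$$
This is at least $(\frac15-30\rho_0)\|Z\|_F^2+(\frac23-43\rho_0)|h|^2\ge\frac16\|v\|^2$. In the other direction, the form is at most $3\|v\|^2+4(1+7\rho_0)(\|Z\|_F+2|h|)^2\le24\|v\|^2$. ∎

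## 4 The Newton phase: a basin of absolute radius

### 4.1 The algorithm

**Algorithm 1.** Start at $z=z^\circ$ and repeat the following steps.

1. Let $u$ be the nearest point of $\mathcal P$ to $z-\nabla f(z)$.
2. Find any $w\ge0$, supported on $\{i:s_i(u)=0\}$, with $\sum_iw_ig_i=z-\nabla f(z)-u$.
3. Replace $z$ by the minimizer over $y\in\mathcal P$ of
$$q(y)=\langle\nabla f(z),y-z\rangle+\tfrac12\langle y-z,\nabla^2f(z)(y-z)\rangle+2\sum_iw_is_i(y)^2 .$$

The vector $w$ exists by the optimality conditions for Step 1. The algorithm uses no constants that depend on the instance.

### 4.2 The main theorem

**Theorem 4.1 (Universal quadratic convergence).** *Let $P$ be any polytope and let $\operatorname{vol}E_0\ge e^{-\eta_0}\operatorname{vol}E^\star$. Then every model $q$ in Algorithm 1 has Hessian between $\frac16I$ and $24I$, and the iterates satisfy*
$$\|z_k-z^\star\|\le10^{-3}\cdot2^{-2^k}.$$

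*Proof.* Let $z$ be an iterate with $\rho=\|z-z^\star\|\le\rho_0$, and let $z^+$ be the next one. We show that $\|z^+-z^\star\|\le900\rho^2$. The theorem then follows by induction from Lemma 3.3.

*Step 1: the multipliers are nearly isotropic.* By (3.1), the nearest point of $\mathcal P$ to $z^\star-\nabla f(z^\star)$ is $z^\star$. By Lemma 3.2, the points $z-\nabla f(z)$ and $z^\star-\nabla f(z^\star)$ are within $4\rho$ of each other. The projection onto a closed convex set is nonexpansive, and so is the identity minus that projection. With $\bar g=\sum_iw_ig_i$, this gives
$$\|u-z^\star\|\le4\rho,\qquad\|\bar g+\nabla f(z^\star)\|\le4\rho. \tag{4.1}$$
Also $-\nabla f(z^\star)$ is within $3\rho_0$ of $-\nabla f(z^\circ)=(I,0)$. Hence $\|\sum_iw_ia_ia_i^\top-I\|_F\le7\rho_0$, and Lemma 3.4 gives the bounds on $\nabla^2q$.

*Step 2: their slack at the optimum is of second order.* Since $w_is_i(u)=0$, we obtain from (3.1) and (4.1)
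$$\sum_iw_is_i(z^\star)=\langle\bar g,u-z^\star\rangle\le\langle\bar g+\nabla f(z^\star),u-z^\star\rangle\le16\rho^2. \tag{4.2}$$

*Step 3: contraction.* Put
$$e=\nabla q(z^\star)-\nabla f(z^\star)=\big[\nabla f(z)+\nabla^2f(z)(z^\star-z)-\nabla f(z^\star)\big]-4\sum_iw_is_i(z^\star)g_i .$$
The bracket has norm at most $6\rho^2$. Every term $w_is_i(z^\star)$ is nonnegative, so (4.2) gives $\|e\|\le(6+64\sqrt5)\rho^2\le150\rho^2$. Strong convexity of $q$, optimality of $z^+$, and (3.1) now give, in that order,
$$\tfrac16\|z^+-z^\star\|^2\le\langle\nabla q(z^+)-\nabla q(z^\star),z^+-z^\star\rangle\le-\langle\nabla q(z^\star),z^+-z^\star\rangle\le\|e\|\,\|z^+-z^\star\| .$$
Thus $\|z^+-z^\star\|\le900\rho^2$. ∎

### 4.3 Output and warm start

**Lemma 4.2 (Output).** *Assume the hypothesis of Theorem 4.1 and let $\delta=\varepsilon/20$.*

*(a) If $\|z-z^\star\|\le\delta$, then $(1-4\delta)E(z)$ is an $\varepsilon$-approximation.*

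*(b) Let $P=-P$. If $w\ge0$ satisfies $\|\sum_iw_ig_i+\nabla f(z^\star)\|\le\delta$ and $\sum_iw_is_i(z^\star)\le\delta$, then $w/\sum_iw_i$ is a $(1+\varepsilon)$-John design.*

*Proof.* (a) The centers differ by at most $\delta$ and the shape matrices by at most $2\delta$. So the support functions at $\xi$ differ by at most $3\delta|\xi|\le4\delta(\xi^\top Q(z)\xi)^{1/2}$. Hence $(1-4\delta)E(z)\subseteq E^\star\subseteq(1+4\delta)E(z)$.

(b) Here $z^\star=(Q^\star,0)$, so $\langle-\nabla f(z^\star),z^\star\rangle=d$ and $\|z^\star\|\le2\sqrt d$. Therefore
$$\sum_iw_i=\sum_iw_is_i(z^\star)+\Big\langle\sum_iw_ig_i,z^\star\Big\rangle\le(1+3\delta)d .$$
Also $\sum_iw_ia_ia_i^\top\succeq(1-2\delta)(Q^\star)^{-1}$. Since $a_i^\top Q^\star a_i\le1$, every leverage score is at most $d(1+3\delta)/(1-2\delta)\le(1+\varepsilon)d$. ∎

**Lemma 4.3 (Warm start).** *Coordinates satisfying the hypothesis of Theorem 4.1 can be found with $2d+1$ linear programs and $\mathrm{poly}(n,d)$ further operations. For input of bit length $L$, this takes $\mathrm{poly}(L)$ bit operations. If $P=-P$, the change of coordinates is linear.*

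*Proof.* Pick a vertex $v_0$ of $P$. For $j=1,\dots,d$, choose a nonzero linear form $\ell_j$ that vanishes on $v_1-v_0,\dots,v_{j-1}-v_0$. Let $v_j$ be a vertex maximizing $|\ell_j(x-v_0)|$. If $x=v_0+\sum_j\xi_j(v_j-v_0)$ lies in $P$, then applying $\ell_j$ gives $|\xi_j|\le1+\sum_{k>j}|\xi_k|$. Hence $|\xi_j|\le2^{d-j}$.

Use the coordinates $\xi$, centered at the barycenter of the $v_j$. Now $P$ contains the ball of radius $1/(4d^2)$ and lies in the ball of radius $2^{d+1}$. Its rows, scaled so that $b_i=1$, have norm at most $4d^2$.

Put $\eta=\eta_0/(8d)$ and round each row to within $\eta2^{-d-1}$. The resulting polytope $\tilde P$ has bit length $\mathrm{poly}(n,d)$, and its gauge is within a factor $1\pm\eta$ of the gauge of $P$. Apply (E1) to $\tilde P$ with tolerance $\eta_0/2$, and scale the result by $1-\eta$ about the origin. This ellipsoid lies in $P$ and has volume at least $e^{-\eta_0}\operatorname{vol}E^\star$. Map it to the unit ball.

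If $P=-P$, take $v_0=0$, omit the translations, and move the center of the ellipsoid to $0$. It stays inscribed, by symmetry and convexity. ∎

**Corollary 4.4.** *The warm start and $\lceil\log_2\log_2(1/\varepsilon)\rceil+1$ iterations of Algorithm 1 give an $\varepsilon$-approximation. If $P=-P$, they also give a $(1+\varepsilon)$-John design. In particular, a strongly polynomial algorithm for convex quadratic programming yields both with $\mathrm{poly}(n,d)\log\log(1/\varepsilon)$ operations.*

*Proof.* Combine Theorem 4.1, (4.1), (4.2) and the last two lemmas. Both guarantees are invariant under the changes of coordinates used. ∎

## 5 Exact computation on rational polytopes

### 5.1 Projection with long numbers

Write $\|y\|_H=(y^\top Hy)^{1/2}$.

**Proposition 5.1.** *Let $K=\{x\in\mathbb R^N:Bx\le b\}$ be a nonempty polytope with integer data of bit length at most $L$. Given any $x^\circ$ and any $H$ with $I\preceq H\preceq2^LI$, the minimizer $x^\star$ of $\|x-x^\circ\|_H$ over $K$ can be computed exactly with $\mathrm{poly}(L)$ operations.*

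*Proof.* Choose an integer $R=2^{\mathrm{poly}(L)}\ge\max(4,2^L)$ with these properties:

- $R$ bounds the number of rows, their norms, and the diameter of $K$.
- At a vertex of $K$, every slack is either $0$ or at least $1/R$.
- For every feasible system made of rows $\pm B_i$, the Euclidean distance to its solution set is at most $R$ times the largest violation. This is possible by (E4).

We maintain a set $J$ of constraints known to be tight at $x^\star$, initially empty. Let $F=\{x:B_Jx=b_J\}$ and $U=\ker B_J$, and let $\Pi$ be the orthogonal projection onto $U$. Each round either finishes or lowers $\dim U$.

*Step 1: rescale.* Compute the minimizer $u$ of $\|x-x^\circ\|_H$ over $F$ by linear algebra. If $u\in K$, then $u=x^\star$. Otherwise let $\delta=\max_i(B_iu-b_i)>0$ and $\beta_i=(b_i-B_iu)/\delta$. By Pythagoras, $y^\star=(x^\star-u)/\delta$ minimizes $\|y\|_H$ over
$$K'=\{y\in U:B_iy\le\beta_i\text{ for }i\notin J\}.$$
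Since $\min_i\beta_i=-1$, we have $|y^\star|\ge1/R$, and $K'$ has a point of norm at most $R$. Hence $\|y^\star\|_H\le R^2$.

*Step 2: solve a rounded problem.* Let $\eta=R^{-20}$. Drop the constraints with $\beta_i>R^4$ and round the other $\beta_i$ up to multiples of $\eta$. Round $H$ to a matrix $\hat H$ of bit length $\mathrm{poly}(L)$ with $H\preceq\hat H\preceq H+\eta I$. By (E2), compute the minimizer $\hat y$ of $\|y\|_{\hat H}$ over the relaxed set.

Then $\|\hat y\|_H\le(1+\eta)\|y^\star\|_H\le2R^2$, so $\hat y$ satisfies the dropped constraints. Thus some $y'\in K'$ has $|y'-\hat y|\le R\eta$, and so $\|y'\|_H\le\|y^\star\|_H+2R^2\eta$. Optimality of $y^\star$ gives
$$\|y'-y^\star\|_H^2\le\|y'\|_H^2-\|y^\star\|_H^2\le8R^4\eta .$$
Therefore $|\hat y-y^\star|\le3R^{-8}$.

Put $g=-\Pi Hy^\star$ and $\hat g=-\Pi\hat H\hat y$. Then $|g-\hat g|\le4R^{-7}$. From $-g^\top y^\star\ge|y^\star|^2$ we get $|g|\ge1/R$, and hence $|\hat g|\ge1/(2R)$.

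*Step 3: find a tight constraint.* The vector $\hat g$ has bit length $\mathrm{poly}(L)$. Solve $\max\{\hat g^\top x:x\in K\cap F\}$, obtaining an optimum $\hat x$ and dual multipliers $\lambda_i\ge0$ for $i\notin J$. They satisfy
$$\hat g=\sum_{i\notin J}\lambda_i\Pi B_i^\top,\qquad \hat g^\top(\hat x-x)=\sum_{i\notin J}\lambda_i(b_i-B_ix)\quad\text{for }x\in F .$$
By the first identity, some $j$ has $\Pi B_j^\top\ne0$ and $\lambda_j\ge1/(2R^3)$.

By first-order optimality, $x^\star$ maximizes $g^\top x$ over the face $K\cap F$. It is therefore a convex combination of maximizing vertices $v$. Each of them satisfies
$$\lambda_j(b_j-B_jv)\le\hat g^\top(\hat x-v)\le(\hat g-g)^\top(\hat x-v)\le4R^{-6}.$$
So $b_j-B_jv\le8R^{-3}<1/R$, and this slack must be zero. Thus constraint $j$ is tight at $x^\star$. Adding it to $J$ lowers $\dim U$, so there are at most $N+1$ rounds. ∎

### 5.2 From approximation to exact answers

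Let $P$ have bit length $L$. After Lemma 4.3, its rows have bit length $\mathrm{poly}(L)$. Write $z^\star=(Y^\star,c^\star)$ and $G^\star=Q(z^\star)^{-1}$.

**Lemma 5.2 (Separation).** *Consider a polynomial of degree at most $4$ whose rational coefficients have $\mathrm{poly}(L)$ bits. Its value at $(Y^\star,c^\star,G^\star)$ is either $0$ or at least $2^{-2^{\mathrm{poly}(L)}}$ in absolute value.*

*Proof.* Consider the following system in $(Y,c,G,w)$:
$$(Y+cc^\top)G=I,\qquad G=\sum_iw_ia_ia_i^\top,\qquad Gc=\sum_iw_ia_i,$$
$$w_i\ge0,\qquad s_i(Y,c)\ge0,\qquad w_is_i(Y,c)=0,\qquad a_i^\top c\le1 .$$
In any solution, $G$ is positive semidefinite and invertible. By Proposition 3.1 and Theorem 2.1, the solution set is $\{(Y^\star,c^\star,G^\star)\}$ times the polytope of John decompositions. This set is compact and connected. Clear denominators and apply (E5). ∎

**Theorem 5.3 (Exact John ellipsoid).** *Let $P$ be any polytope of bit length $L$.*

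*(i) With $\mathrm{poly}(L)$ operations one can find $S^\star$ and the support of a John decomposition, and decide whether a given point of bit length at most $L$ lies in $E^\star$.*

*(ii) With $O(d^6\log\log(1/\varepsilon))$ further operations one obtains an $\varepsilon$-approximation and, if $P=-P$, a $(1+\varepsilon)$-John design.*

*Proof.* (i) Restrict all entries of $z$ to $[-2,2]$. This makes $\mathcal P$ bounded and changes none of the minimizers in Algorithm 1. The Hessians in Steps 1 and 3 have bounded condition number, so Proposition 5.1 implements these steps. Step 2 is implemented by (E3). Thus every iteration costs $\mathrm{poly}(L)$ operations.

After $\mathrm{poly}(L)$ iterations, the error is smaller than the bound of Lemma 5.2 by any desired factor $2^{\mathrm{poly}(L)}$. That bound can be computed by repeated squaring. Evaluating at the iterate then determines the exact sign of each $s_i(z^\star)$, and of $1-(x-c^\star)^\top G^\star(x-c^\star)$ for the given point $x$.

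Take the last multiplier vector $w$. By Carathéodory reduction, we may assume that the vectors $g_i$, $i\in J=\operatorname{supp}w$, are independent. These constraints are tight at $u$, so (4.1) and Lemma 5.2 give $J\subseteq S^\star$.

Extend $(g_i)_{i\in J}$ to a basis using coordinate vectors. By (4.1), the coordinates of $-\nabla f(z^\star)=(G^\star,2G^\star c^\star)$ in this basis differ from $(w,0)$ by less than the separation bound. So they are nonnegative on $J$ and zero elsewhere. They form a John decomposition $w^\star$, and sign tests give its support.

(ii) Let $F=\{z:s_i(z)=0\text{ for }i\in J\}$. Then $z^\star\in F$, and $\nabla f(z^\star)$ is orthogonal to the directions of $F$. Lemma 3.4 with $w=w^\star$ shows that $\nabla^2f(z)\succeq\frac16I$ on these directions, because the added term vanishes there.

Now repeatedly minimize the second-order Taylor model of $f$ over $F$. As in Step 3 of Theorem 4.1, an error $\rho$ becomes at most $36\rho^2$. Each step solves a linear system of order $O(d^2)$. Lemma 4.2(a) gives the ellipsoid.

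For the design, take the positive parts of the $J$-coordinates of $-\nabla f(z)$. They are within $2^{\mathrm{poly}(L)}\rho$ of $w^\star$ and are supported on $S^\star$, so Lemma 4.2(b) applies. The accuracy already reached in (i) absorbs the factor $2^{\mathrm{poly}(L)}$. ∎

## 6 The identification barrier

All polytopes in this section are symmetric. We list one row for each pair $\pm a$ and use the conditions (2.1). Write $S_{ij}=e_ie_j^\top+e_je_i^\top$.

### 6.1 Identification is equivalent to PosSLP

**A layered circuit.** Take a straight-line program with values $\gamma_0=1,\gamma_1,\dots,\gamma_\ell$. Replacing its output $N$ by $2N-1$, we may assume $\gamma_\ell\ne0$. Put $r=2\ell+4$. We arrange variables $x_v$ in layers. Each variable after the first has a quadratic *rule* $q_v$ in the variables of the preceding layer.

- Layer $0$ has the single variable $x_{\rm in}$.
- Layers $1,\dots,r$ have one variable each, whose rule is the square of the preceding variable. The last of these is called $x_{0,0}$.
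- For $1\le j\le\ell$, layer $r+j$ has variables $x_{j,0},\dots,x_{j,j}$. For $i<j$, the rule of $x_{j,i}$ is $x_{j-1,0}\,x_{j-1,i}$.
- The rule of $x_{j,j}$ is $x_{j-1,a}\,x_{j-1,b}$ if $\gamma_j=\gamma_a\gamma_b$. It is $x_{j-1,0}\,x_{j-1,a}\pm x_{j-1,0}\,x_{j-1,b}$ if $\gamma_j=\gamma_a\pm\gamma_b$.

Let $x_{\rm out}=x_{\ell,\ell}$.

**A block matrix.** Build a block-diagonal symmetric matrix $X(x)$ with unit diagonal. For each term $\sigma x_ax_b$ of a rule $q_v$, where $\sigma=\pm1$, include a $3\times3$ block with off-diagonal entries $x_a,x_b,\sigma x_v$. Its determinant is
$$1-x_a^2-x_b^2-x_v^2+2\sigma x_ax_bx_v .$$
For each $v$, include a $2\times2$ *home block* with off-diagonal entry $x_v$.

A *slot* is an unordered off-diagonal position inside a block. Each slot $e$ holds $\sigma_ex_v$ for some variable $v$ and sign $\sigma_e$. No variable has more than $m=\ell+8\ge9$ slots. Add further $2\times2$ blocks until every variable has exactly $m$.

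The function $\Psi(x)=-\log\det X(x)$ is strictly convex where $X(x)\succ0$. By Hadamard's inequality it is minimized at $0$. Put
$$\lambda=1+\frac1{100m^3},\qquad t=\frac{25}{24}(1-\lambda^{-2})\le\frac1{48m^3}.$$

**Lemma 6.1 (The minimizer evaluates the circuit).** *Minimize $\Psi$ subject to $x_{\rm in}\ge t$, with or without the constraint $x_{\rm out}\le0$. In both cases the minimizer has $|x_v|\le1/(48m^2)$ for all $v$. Without that constraint, $x_{\rm out}$ has the sign of $\gamma_\ell$.*

The proof is in Appendix A.

**Theorem 6.2.** *Deciding whether $i\in S^\star$, and deciding whether a rational point lies in $E^\star$, are both polynomial-time Turing equivalent to PosSLP. Hardness holds under many-one reductions, on symmetric nondegenerate instances.*

*Proof.* Theorem 5.3 and (E6) give the upper bounds. For hardness, we realize $X(x)$ as a John ellipsoid.

*Step 1: the rows.* Let $\alpha=m/(m^2+1)$ and $\beta=(m^2-1)/(m^2+1)$, so that $4\alpha^2+\beta^2=1$. There are four kinds of rows.

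- A *unit row* $e_j$ for each coordinate of $X$.
- A *link* for each non-home slot $e=\{k,l\}$. Let $\{i,j\}$ be the home slot of the same variable, and let $y$ be a new coordinate private to $e$. The link consists of the eight rows
$$a_\chi=\alpha(\chi_1e_i+\chi_2e_j+\chi_3e_k+\chi_4e_l)+\beta e_y,\qquad\chi\in\{\pm1\}^4,\quad\chi_1\chi_2\chi_3\chi_4=-\sigma_e .$$
- The *source row* $\lambda(3e_i-4e_j)/5$ on the home slot of $x_{\rm in}$.
- The *test row* $(3e_i+4e_j)/5$ on the home slot of $x_{\rm out}$.

Let $Q=X(x)\oplus I$, with the identity on the new coordinates. Every unit row and link row satisfies $a^\top Qa=1$. The source row imposes $x_{\rm in}\ge t$, and the test row imposes $x_{\rm out}\le0$. Let $x$ minimize $\Psi$ under these two constraints. We verify (2.1) for $Q$.

*Step 2: the weights.* Let $W=Q^{-1}$. By Lemma 6.1, the entries of $W-I$ are at most $1/(12m^2)<\alpha^2/\beta^2$ in absolute value. Give the row $a_\chi$ of link $e$ the positive weight
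$$\tfrac18\big(\beta^{-2}-\alpha^{-2}\sigma_eW_e\,\chi_1\chi_2\big),$$
where $W_e$ is the entry of $W$ in slot $e$. The weighted tensors of this link sum to
$$e_ye_y^\top+\frac{\alpha^2}{\beta^2}\sum_{p\in\{i,j,k,l\}}e_pe_p^\top+W_eS_{kl}-\sigma_eW_eS_{ij}.$$

Subtract all these sums from $W$. What remains is supported on the diagonal of $X$ and on the home slots. Its entry in the home slot of $v$ is $\sum_e\sigma_eW_e=-\frac12\partial_v\Psi(x)$, where $e$ runs over all slots of $v$.

By optimality of $x$, we have $\partial_{\rm in}\Psi=\nu\ge0$ and $\partial_{\rm out}\Psi=-\nu'\le0$, where $\nu,\nu'$ are the multipliers of the two constraints. All other partial derivatives vanish. Moreover $\nu>0$, since otherwise the minimizer would be $0$.

Give the source row weight $25\nu/(24\lambda^2)$ and the test row weight $25\nu'/24$. This cancels the remaining off-diagonal entries. We have $\nu,\nu'\le1/(6m)$, and each coordinate meets at most $m$ links. So every remaining diagonal entry is at least
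$$1-\frac1{12m^2}-\frac{m\alpha^2}{\beta^2}-\frac1{6m}>0 .$$
These entries are the weights of the unit rows. Thus (2.1) holds. The same argument applies when the test row and its constraint are omitted.

*Step 3: independence.* Expanding in characters of $\chi$ shows that the eight tensors of a link are an invertible linear transform of the following matrices:

- a diagonal matrix with a nonzero $(y,y)$ entry;
- $S_{iy},S_{jy},S_{ky},S_{ly}$;
- $S_{ij}-\sigma_eS_{kl}$;
- $S_{ik}-\sigma_eS_{jl}$ and $S_{il}-\sigma_eS_{jk}$.

Each has a nonzero entry in a position used by no other such matrix and by no row outside the links. For the first five, this position is in row $y$. For the sixth, it is the slot $e$. The last two lie in the rectangle between the home block and the block of $e$. At most one other link $e'$ uses that rectangle, and we take their entries at the coordinate of $e$ that is not in $e'$.

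The unit, source and test tensors are clearly independent of each other. Hence all row tensors are independent.

*Step 4: conclusion.* Suppose $\gamma_\ell<0$. By Lemma 6.1, $x_{\rm out}<0$, so the test row is not a contact. Suppose $\gamma_\ell>0$. Then the minimizer without the test row violates it, so $\nu'>0$ and the test row is a contact of positive weight. In both cases all other rows have positive weight, so the instance is nondegenerate.

For membership, omit the test row $a$ and ask whether the point $a$ lies in $E^\star$. Here $a^\top Wa=(1-\frac{24}{25}x_{\rm out})/(1-x_{\rm out}^2)$, which is at most $1$ exactly when $\gamma_\ell>0$. ∎

**Remark 6.3.** Take $m=9$ and $r$ squaring layers, followed by one variable with rule $-x^2$. The resulting nondegenerate instance has $d=O(r)$ and entries from a fixed finite set. By (A.1) below, the slack of its test row is positive and at most $2^{-2^r}$. So a bound polynomial in the logarithm of the complementarity slack can be exponential in the input length.

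### 6.2 Identification is not strongly polynomial

We now use the *real-number model*: the rational entries arrive in registers, with no access to their digits, numerators or denominators. A deterministic algorithm is *strongly polynomial* if it uses $\mathrm{poly}(n,d)$ operations and all its intermediate numbers have bit length polynomial in that of the input.

**The instance.** For $x$ in the interval $\mathcal J=(1/3,0.34)$, put
$$\theta(x)=\frac{(3x-1)(1-x)}{1-3x^2},\qquad x'=\frac{2-3x}{3-6x}.$$
The map $x\mapsto x'$ is an involution, and $(1+\theta)/(1-\theta)=3xx'$. Hence $\theta(x')=\theta(x)$ as rational functions.

In $\mathbb R^4$, take the seven rows
$$e_0,\qquad\pm\theta e_0\pm(1-\theta)e_1+e_2,\qquad\pm e_1+e_3 .$$
All are tight for $Q=\operatorname{diag}(1,x,\omega,1-x)$, where $\omega=1-\theta^2-(1-\theta)^2x$. Give each row in these three groups the positive weight $1-\theta^2/\omega$, $1/(4\omega)$ and $1/(2-2x)$, respectively. The only entry of (2.1) that needs checking is
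$$\frac{(1-\theta)^2}{\omega}+\frac1{1-x}=\frac{1-2x}{x(1-x)}+\frac1{1-x}=\frac1x .$$

Take $k$ such blocks, with parameters $\theta_j=\theta(x_j)$. Add a plane with basis $f_1,f_2$ and rows $f_1$, $f_2$, $f_1+2yf_2$, where $y=u/(24k^2)\in(0,1/2)$. Its John matrix has unit diagonal and off-diagonal entry $-y$. The weights are $(\frac12,\,1-2y^2,\,\frac12)/(1-y^2)$.

Finally, add the test row
$$a=\frac1{5k}\sum_{j=1}^ke_1^{(j)}+\frac{3f_1+4f_2}5 .$$
The instance has $d=4k+2$ and $n=7k+4$, and its entries are affine in $(\theta_1,\dots,\theta_k,u)$. For the John matrix $Q$ of the other rows, $a^\top Qa=1+(\sum_jx_j-u)/(25k^2)$. Hence
$$\text{the test row is a contact}\iff u\le x_1+\dots+x_k. \tag{6.1}$$

The tensors within each block are independent, and only the test row has entries between blocks. So the solution of (2.1) is unique. It is also locally bounded, and hence continuous in $u$. It follows that the instance is nondegenerate when $u$ is close to, but different from, $\sum_jx_j$.

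Call $\mathcal B=\{(\theta(x_1),\dots,\theta(x_k),\sum_jx_j):x\in\mathcal J^k\}$ the *boundary*.

**Lemma 6.4 (Conjugate thresholds).** *Let $F\in\mathbb Q[\theta_1,\dots,\theta_k,u]$ be nonzero and vanish on $\mathcal B$. Then $F(\theta(x),u)$ is a nonzero polynomial in $u$ over $\mathbb Q(x)$, with the $2^k$ distinct roots*
$$u_I=\sum_{j\notin I}x_j+\sum_{j\in I}x_j',\qquad I\subseteq[k].$$

*Proof.* It is nonzero because the $\theta(x_j)$ are algebraically independent. The rational function $F(\theta(x),\sum_jx_j)$ vanishes on an open set, so it vanishes identically. Substitute $x_j'$ for $x_j$ when $j\in I$. The roots are distinct because $x_j'-x_j$ is a nonconstant function of $x_j$ alone. ∎

**Theorem 6.5.** *Consider deciding whether $i\in S^\star$ in the real-number model, for symmetric polytopes with $n\le2d$.*

*(i) There is no strongly polynomial algorithm.*

*(ii) Assume the $\tau$-conjecture [SS95]: a nonzero polynomial in $\mathbb Z[U]$, computed from $1$ and $U$ by $\tau$ ring operations, has at most $(1+\tau)^{O(1)}$ integer roots. Then every deterministic algorithm that is correct on nondegenerate rational inputs needs $2^{\Omega(d)}$ operations in the worst case, for $d=4k+2$, however long its numbers may be.*

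*Proof.* Fix $k$ and suppose that $T\ge nd$ operations suffice. Unroll the algorithm into a tree with at most $3^T$ paths. On our instances, every register holds a rational function of $(\theta,u)$ of degree $2^{O(T)}$.

(i) Here $T=\mathrm{poly}(k)$. Write these functions in lowest terms. The *$u$-degree* of such a function is the larger of the degrees in $u$ of its numerator and denominator. Choose a rational $x\in\mathcal J^k$, and put $u_0=\sum_jx_j$, so that:

- each numerator or denominator that does not vanish identically on $\mathcal B$ is nonzero at $(\theta(x),u_0)$;
- substituting $\theta=\theta(x)$ preserves every $u$-degree.

The second condition holds when finitely many leading coefficients and resultants are nonzero. So both conditions hold outside the zero set of one nonzero polynomial of degree $2^{O(T)}$. A grid therefore contains such an $x$ with $\mathrm{poly}(k)$ bits.

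Fix $\theta=\theta(x)$ and run the algorithm at $u_0$. All its numbers have at most $S=\mathrm{poly}(k)$ bits. By Lemma 6.4, a nonzero register function of $u$-degree below $2^k$ is nonzero at $u_0$. Its absolute value there lies between $2^{-S}$ and $2^S$.

As long as all $u$-degrees stay below $2^k$, each operation amplifies a small change of $u$ by at most $2^{O(S)}$. Hence there is a dyadic $\delta=2^{-\mathrm{poly}(k)}$ such that all inputs with $|u-u_0|\le\delta$ follow the same path, until a function $\varphi(u)$ of degree at least $2^k$ is first computed. Such a function must occur, because by (6.1) the answer changes at $u_0$. Its degree is below $2^{k+1}$, since both operands have degree below $2^k$.

The graph of $\varphi$ is an irreducible curve of degree $D\in[2^k,2^{k+1}]$. The $2^{5k}$ inputs $u=u_0+j\delta2^{-5k}$, $1\le j\le2^{5k}$, have $\mathrm{poly}(k)$ bits. By strong polynomiality, so do the values $\varphi(u)$. The curve thus has $2^{5k}$ rational points of height $2^{\mathrm{poly}(k)}$. But (E7) allows only $O(2^{4k})$ of them, a contradiction for large $k$.

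(ii) Represent each register by an unreduced fraction of integer polynomials. Each of these polynomials is computed by $O(T)$ ring operations. One of the nonzero ones, $F$, vanishes on $\mathcal B$. Otherwise all of them would have constant sign near some rational point of $\mathcal B$, and the algorithm would give the same answer on nondegenerate instances on both sides of (6.1).

Let $\Delta=\prod_j(3-6x_j)$. Evaluate $F$ on the fractions $\theta(x_j)$ and $U/\Delta$, keeping numerators and denominators separate. The final numerator is a nonzero polynomial $\tilde F\in\mathbb Z[x,U]$, computed by $O(T)$ ring operations. By Lemma 6.4, it vanishes at $U=\Delta u_I\in\mathbb Z[x]$ for every $I$.

Choose integers $x_j$ with $O(T)$ bits for which $\tilde F(x,\cdot)\ne0$ and these roots are distinct. This again means avoiding the zeros of a polynomial of degree $2^{O(T)}$. We obtain a univariate polynomial with $2^k$ integer roots, computed by $O(kT)$ ring operations. The conjecture gives $T\ge2^{\Omega(k)}$. ∎

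**Remark 6.6 (The accuracy dependence is optimal).** In one four-dimensional block with $\theta=1/100$, the entry $x=(2-\sqrt{1+3\theta^2})/(3-3\theta)$ is a quadratic irrational. Specify the accuracy $\varepsilon=2^{-2^j}$ by the integer $j$. By Liouville's theorem, a rational number within $O(\varepsilon)$ of $x$ has $\Omega(2^j)$ bits. Each operation multiplies bit lengths by at most a constant. So $\Omega(\log\log(1/\varepsilon))$ operations are needed on this fixed instance.

## 7 Discussion and open problems

**Where the problem now stands.** The doubly logarithmic rate survives every form of degeneracy, which answers Open Problem 7.2 of [LYJGH26] for arithmetic algorithms. It also holds without symmetry. Open Problem 7.1 joined two goals that turn out to differ. Uniform doubly logarithmic accuracy reduces to convex quadratic programming, while uniform identification meets the barriers of Section 6.

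**Scope.** Our lower bounds concern computation and say nothing about leverage-score queries when computation is free. Theorem 6.5 does not cover algorithms that receive numerators and denominators separately. The exact algorithm may use numbers with exponentially many bits. By Theorem 6.2, it can be replaced by a polynomial-time Turing algorithm if and only if PosSLP is in $\mathsf P$.

**Open Problem 7.1 (Cheap iterations).** We have not optimized the polynomial in Theorem 5.3. Can an iteration of Algorithm 1 be carried out at about the cost of one interior-point solve?

**Open Problem 7.2 (Volume).** Is it PosSLP-hard to compare $\det Q(z^\star)$ with a given rational number?

## Appendix A: Deferred proofs

### A.1 Derivatives (Lemma 3.2)

Move from $z$ in a unit direction $(Z,h)$. Then $Q'=Z+ch^\top+hc^\top$ and $Q''=2hh^\top$. Put $A_1=Q^{-1/2}Q'Q^{-1/2}$ and $A_2=Q^{-1/2}Q''Q^{-1/2}$. Differentiating gives
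$$f'=-\operatorname{Tr}A_1,\qquad f''=\operatorname{Tr}A_1^2-\operatorname{Tr}A_2,\qquad f'''=-2\operatorname{Tr}A_1^3+3\operatorname{Tr}A_1A_2 .$$
This yields the stated gradient, and the Hessian at $z^\circ$.

On the ball, $Q\succeq0.89I$ and $\|Q'\|_F\le1.02$. So $\|A_1\|_F\le1.15$ and $\|A_2\|_F=\operatorname{Tr}A_2\le2.25$. Thus $|f''|\le3$ and $|f'''|\le12$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, so the Lipschitz bounds follow. ∎

### A.2 Volume controls distance (Lemma 3.3)

Use coordinates in which $E^\star$ is the unit ball. By Theorem 2.1, there are unit contact normals $a_i$ and weights $w_i\ge0$ with $\sum_iw_ia_ia_i^\top=I$ and $\sum_iw_ia_i=0$. Write $E_0=E(B^2,c)$ with $B\succ0$, and suppose $\log\det B\ge-\eta$.

Since $E_0\subseteq P$, the numbers $t_i=1-a_i^\top c-a_i^\top Ba_i$ are nonnegative. Also $\sum_iw_it_i=d-\operatorname{Tr}B$. If $\lambda_j$ are the eigenvalues of $B$, then
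$$\sum_j(\lambda_j-1-\log\lambda_j)+\sum_iw_it_i=-\log\det B\le\eta .$$
All terms on the left are nonnegative. For small $\eta$, this gives $\|B-I\|_F=O(\sqrt\eta)$ and $\sum_iw_it_i\le\eta$. By Cauchy–Schwarz, as in Lemma 3.4,
$$|c|^2=\sum_iw_i(a_i^\top c)\big(a_i^\top(I-B)a_i-t_i\big)\le|c|\big(\|B-I\|_F+\eta\big).$$
So $|c|=O(\sqrt\eta)$.

In coordinates where $E_0$ is the unit ball, $E^\star$ is a rotation of $E(B^{-2},-B^{-1}c)$. Hence $\|z^\star-z^\circ\|=O(\sqrt\eta)$. All constants are absolute. ∎

### A.3 Evaluation of the circuit (Lemma 6.1)

*The entries are small.* The point with $x_{\rm in}=t$ and all other variables zero is feasible in both problems, and has $\Psi\le2mt^2$. Every block contributes a nonnegative amount to $\Psi$, and the home block of $v$ contributes at least $x_v^2$. So the minimizer has $|x_v|\le\sqrt{2m}\,t\le1/(48m^2)$.

*Each variable nearly obeys its rule.* Now omit the constraint on $x_{\rm out}$. For $v\ne{\rm in}$, the equation $\partial_v\Psi=0$ reads
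$$\sum_{e\text{ a slot of }v}\frac{x_v-\pi_e}{D_e}=0 .$$
Here $D_e\in[1/2,1]$ is the determinant of the block of $e$. In a $2\times2$ block, $\pi_e=0$. In a $3\times3$ block, $\pi_e$ is $\sigma$ times the product of the variables in the other two slots.

Let $\mu_j$ be the largest absolute value in layer $j$, with $\mu_j=0$ beyond the last layer. Let $v$ lie in layer $j\ge1$. The terms $\pi_e$ that come from its own rule sum to $q_v(x)$, and each is at most $\mu_{j-1}^2$ in absolute value. The other terms are at most $\mu_j\mu_{j+1}$ in absolute value. Since $x_v$ is a convex combination of the $\pi_e$ and $\mu_{j+1}<1$, we get $\mu_j\le\mu_{j-1}^2$ for all $j$.

Write $\mu=\mu_{j-1}$. Then $|x_v-\pi_e|\le2\mu^2$ and $|D_e^{-1}-1|\le8\mu^2$. The terms that do not come from $q_v$ are at most $\mu^6$ each. Therefore
$$|m\,x_v-q_v(x)|\le17m\,\mu_{j-1}^4. \tag{A.1}$$
In particular, the variables in the squaring layers are positive, and $h=x_{0,0}$ satisfies $0<h\le2^{-2^r}$.

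*The errors do not accumulate.* Put $h_0=h$, $h_j=h_{j-1}^2/m$, and
$$\epsilon_j=\max_i|x_{j,i}/h_j-\gamma_i| .$$
Then $\epsilon_0=0$. All values of the program satisfy $|\gamma_i|\le\Gamma=2^{2^\ell}$, and the rules map the values $(\gamma_i)_{i<j}$ to $(\gamma_i)_{i\le j}$.

If $\epsilon_{j-1}\le1$, then dividing (A.1) for layer $r+j$ by $h_{j-1}^2$ gives
$$\epsilon_j\le6\Gamma\epsilon_{j-1}+17m(2\Gamma)^4h^2 .$$
By induction, $\epsilon_j\le272m\Gamma^4(6\Gamma)^\ell h^2<1$ for all $j\le\ell$, because $h^2\le2^{-2^{2\ell+5}}$. Since $\gamma_\ell$ is a nonzero integer, $x_{\rm out}$ has the sign of $\gamma_\ell$. ∎
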